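# Sharp Cheeger Bounds for Typed-Graphlet Clustering at Every Cluster Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Typed-graphlet conductance scores a cluster of a heterogeneous graph by the number of copies of a pattern $H$ that it breaks. If $H$ has $k$ nodes and $m$ edges and the optimum is $\phi$, the spectral method of Carranza, Rossi, Rao and Koh guarantees conductance $\sqrt{4m\phi}$. We give a polynomial-time algorithm that guarantees $c_H\sqrt\sigma+20\sigma$. Here $\sigma\le2\phi$ is the optimal normalized cut, and $c_H\le\sqrt{2\ln k/(\pi m)}$ is given by a Gaussian mean width. We extend the guarantee to every bound on the cluster volume, where the coefficient follows the Gaussian isoperimetric profile. Under the Small-Set Expansion Hypothesis, these coefficients are exactly optimal for every typed graphlet and every volume bound. As guarantees in terms of conductance alone, they are optimal to within a factor of $1.18$.

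## 1 Introduction

Graph clustering looks for a set of nodes that is weakly tied to the rest of a network. When nodes and edges carry types, the ties that matter are often small typed patterns rather than single edges. Carranza, Rossi, Rao and Koh [3] capture this with *typed-graphlet conductance*. For a pattern $H$ with $k$ nodes and $m$ edges, their main theorem places the optimum $\phi$ within a factor $m$ of the conductance of a weighted graph $G^H$. They deduce
$$\frac{\lambda_2}{2m}\le\phi\le\sqrt{2\lambda_2},$$
where $\lambda_2$ is the second eigenvalue of the normalized Laplacian of $G^H$, and the guarantee $\sqrt{4m\phi}$ for a spectral sweep.

The copies of $H$ form a hypergraph, so semidefinite methods for hypergraphs also apply [4, 10, 12]. For regular patterns and uniform degrees, the bound of [12] has order $\sqrt{\phi\log k/m}$. It grows by a factor $\tilde O(1/p)$ if the cluster may hold only a fraction $p$ of the volume. These bounds have unspecified constants, so they do not say what is achievable for any particular pattern.

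We determine the best coefficient for each pattern and each cluster size. Let $w_k$ be the Gaussian width of Definition 3 and let $\mathcal I$ be the Gaussian isoperimetric function. Set
$$c_H(p)=\frac{w_k}{\sqrt{2m}}\cdot\frac{\mathcal I(p)}{p},\qquad c_H=c_H(1/2)=\frac{w_k}{\sqrt{\pi m}} .$$
Theorem 1 gives an efficiently computable lower bound $\gamma$ on the optimal normalized cut, and a cluster of conductance $\alpha$, such that
$$\frac{\lambda_2}{2m}\le\frac\gamma2\le\phi\le\alpha\le c_H\sqrt\gamma+20\gamma .$$
Theorem 2 attains the coefficient $c_H(p)$ for clusters of volume fraction at most $p$, up to an arbitrarily small slack. This coefficient grows only like $\sqrt{\ln(1/p)}$. Theorem 3 shows that no smaller coefficient is attainable under the Small-Set Expansion Hypothesis.

The resulting coefficients of $\sqrt\phi$ are as follows.

| $H$ | Carranza et al. [3] | Corollary 1 |
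|---|---|---|
| edge | $2$ | $2/\pi\approx0.64$ |
| 3-node path | $\sqrt8\approx2.83$ | $\sqrt3/\pi\approx0.55$ |
| triangle | $\sqrt{12}\approx3.46$ | $\sqrt2/\pi\approx0.45$ |
| any $H$ | $2\sqrt m$ | at most $2\sqrt{\ln k/(\pi m)}$ |

The results have two limits. Because of the linear term, the gain concerns graphs of small conductance; one can always run the spectral method too and keep the better cluster. Also, exact optimality holds when the benchmark is the optimal normalized cut. With $\phi$ as the benchmark, a gap of at most $\sqrt{2\ln2}<1.18$ remains.

Section 2 sets up the relaxation and the algorithm. Section 3 proves the upper bounds and Section 4 the matching lower bounds. Section 5 reviews earlier work and credits the techniques we borrow, and Section 6 concludes.

## 2 Framework

### 2.1 Heterogeneous Graphs and Typed Graphlets

A heterogeneous graph $G$ is a simple undirected graph with a type on each node and each edge. A typed graphlet $H$ is a connected heterogeneous graph with $k\ge2$ nodes and $m$ edges. We treat $H$ as fixed.

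**Definition 1 (Instance [3]).** An instance of $H$ is an induced subgraph of $G$ that is isomorphic to $H$ and has the same sets of node types and edge types as $H$.

Our results also hold if the isomorphism must preserve types. We write $N\ge1$ for the number of instances, identify an instance $F$ with its node set, and let $V$ be the set of nodes that lie in some instance. The graph $G^H$ on $V$ weights each edge by the number of instances containing it.

### 2.2 Typed-Graphlet Conductance

Let $\operatorname{vol}(S)$ be the total weighted degree of $S$ in $G^H$. Let $\operatorname{cut}(S)$ be the number of instances that meet both $S$ and $\bar S=V\setminus S$. We normalize these as
$$\mu(S)=\frac{\operatorname{vol}(S)}{2mN},\qquad c(S)=\frac{\operatorname{cut}(S)}N .$$

**Definition 2 (Conductance and Normalized Cut).** For $\emptyset\ne S\subsetneq V$, let
$$\phi(S)=\frac{\operatorname{cut}(S)}{\min(\operatorname{vol}(S),\operatorname{vol}(\bar S))},\qquad
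\sigma(S)=\frac{\operatorname{cut}(S)}{\operatorname{vol}(S)}+\frac{\operatorname{cut}(S)}{\operatorname{vol}(\bar S)}=\frac{c(S)}{2m\,\mu(S)\mu(\bar S)} .$$
For $0<p\le1/2$, let $\phi_p$ and $\sigma_p$ be their minima over sets with $\mu(S)\le p$, whenever such sets exist. Write $\phi=\phi_{1/2}$ and $\sigma=\sigma_{1/2}$.

Thus $\phi$ is the quantity $\phi^H(G)$ of [3], and $\phi_p\le\sigma_p\le\phi_p/(1-p)$.

We will also work inside a subset $U\subseteq V$, with $U=V$ as the default. There $\mathbb E_v$ averages over $\mu_U=\mu/\mu(U)$ on $U$, and $\mathbb E_F$ stands for $\frac1{N\mu(U)}\sum_{F\subseteq U}$. We put $c_U(T)=\mathbb E_F\mathbf 1[T\text{ cuts }F]$. Each instance spreads $\mu$-mass $1/N$ over its own nodes, so
$$\mathbb E_F\min_{v\in F}f(v)\le\mathbb E_vf(v)\qquad\text{for all }f\ge0. \tag{1}$$
Finally, $\operatorname{osc}_Ff=\max_Ff-\min_Ff$.

### 2.3 Graphlet Width

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\mathcal I=\varphi\circ\Phi^{-1}$ and $\kappa=\sqrt{2/\pi}$. The function $\mathcal I$ is concave on $[0,1]$ and vanishes at $0$, so $\mathcal I(p)/p$ is decreasing. It equals $\kappa$ at $p=1/2$.

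**Definition 3 (Graphlet Width).** For a distribution $\nu$ on the nonconstant vectors $s\in\{\pm1\}^k$, let $Y^\nu$ be the centered Gaussian vector with covariance $\mathbb E_\nu ss^{\mathsf T}$. Define
$$w_k=\max_\nu\ \mathbb E\max_jY^\nu_j .$$

**Note.** Clearly $w_2=\kappa$. The range of three numbers is half the sum of their pairwise distances. So for $k=3$ the expected maximum is $\frac\kappa2\sum_{i<j}\sqrt{\nu(s_i\ne s_j)}$. The three probabilities sum to $2$, which gives $w_3=\sqrt{3/\pi}$.

In general $w_k\le\sqrt{2\ln k}$, and Slepian's inequality for the uniform $\nu$ gives $w_k\sim\sqrt{2\ln k}$. For even $k$, balanced sign vectors give the covariance of the regular simplex. The simplex mean width theorem [15] then yields $w_k=\sqrt{k/(k-1)}\,\mathbb E\max_jZ_j$ for independent standard normals $Z_j$. Our proofs do not use this formula.

### 2.4 Typed-Graphlet Relaxation

**Definition 4 (Embedding).** An embedding of $U$ consists of vectors $x_v$ for $v\in U$, and numbers $y_{F,s}\ge0$ for each instance $F\subseteq U$ and each nonconstant $s\in\{\pm1\}^F$. With $d(u,v)=\|x_u-x_v\|^2$, we require:

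- **(E1)** $d$ satisfies the triangle inequality;
- **(E2)** $d(u,v)=\sum_{s:\,s_u\ne s_v}y_{F,s}$ whenever $u,v\in F$;
- **(E3)** $\mathbb E_vx_v=0$ and $\mathbb E_v\|x_v\|^2=1$.

Put $y_F=\sum_sy_{F,s}$. The *value* of the embedding is $\Gamma=\mathbb E_Fy_F$. Let $\gamma$ be the minimum of $\Gamma/(2m)$ over embeddings of $V$.

This is a semidefinite program of size polynomial in $|V|$, $N$ and $2^k$.

The expected maximum of a centered Gaussian vector depends only on the $L^2$ distances between its coordinates. If $y_F>0$ and $\nu(s)=y_{F,s}/y_F$, then (E2) reads $d(u,v)=\frac{y_F}4\mathbb E(Y^\nu_u-Y^\nu_v)^2$. Hence, for a standard Gaussian vector $g$,
$$\max_{u,v\in F}d(u,v)\le y_F,\qquad\mathbb E\max_{v\in F}\langle g,x_v\rangle\le\tfrac12w_k\sqrt{y_F}. \tag{2}$$

### 2.5 Typed-Graphlet Semidefinite Clustering

Write $\ell_v=\|x_v\|^2$ and $\rho_{uv}=\langle x_u,x_v\rangle$. A *sweep cut* is a nontrivial threshold set of $v\mapsto\ell_v$, or of $v\mapsto\rho_{uv}$ for some $u$. We pad short vectors with one extra coordinate:
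$$h_v=(1-\ell_v)_+,\qquad\tilde x_v=(x_v,h_v),\qquad n_v=\|\tilde x_v\| .$$
If $\ell_v\le1$, then $n_v^2=1-h_v+h_v^2$. In all cases, therefore, $n_v^{-2}\le\min(4/3,\,1+h_v)$.

> **Algorithm 1.**
> 1. If $G^H$ is disconnected, return a component.
> 2. Compute an embedding of $V$ of minimum value, and list its sweep cuts.
> 3. For $O(\sqrt{N\log k})$ independent Gaussian vectors $g$, list $S_g=\{v:\langle g,\tilde x_v\rangle>0\}$.
> 4. Return the nontrivial listed set of least conductance.

## 3 Theoretical Analysis

The analysis is a dichotomy. If no sweep cut is good, then most vectors are nearly orthonormal (Lemma 1). In that case a random hyperplane breaks few instances (Lemma 2) and nearly bisects the volume (Lemma 3). Instances with large $y_F$ hurt the balance but help the cut size, and a parameter $\theta$ lets us cancel the two effects. This proves Theorem 1. Lemmas 4 and 5 then move the hyperplane away from the origin, which leads to Theorem 2.

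### 3.1 Clusters of Unrestricted Size

**Lemma 1.** *Consider an embedding of $U$ with value $\Gamma$, and let $A>0$. Suppose every sweep cut $T$ satisfies $c_U(T)\ge A\min(\mu_U(T),1-\mu_U(T))$. Put $\delta=\Gamma/A$, and let $\theta\in[0,1]$ satisfy $\theta\Gamma=\mathbb E_F[y_F\min(y_F,1)]$. Then, for every $u$,*
$$\mathbb E_v(\ell_v-1)_\pm\le\delta,\qquad\mathbb E_v(\rho_{uv})_\pm\le\delta .$$
*Moreover, $\psi(t)=\min((t-\delta)_+,1)^2$ satisfies $\mathbb E_{u,v}\psi(\rho_{uv})\le2\delta^2+2\delta\theta$.*

*Proof.* Let $f$ be a nondecreasing function of $\ell_v$, or of $\rho_{uv}$ for a fixed $u$, and let $a$ be a median of $f$. Integrating the hypothesis over all thresholds gives
$$A\,\mathbb E_v|f-a|\le\mathbb E_F\operatorname{osc}_Ff. \tag{3}$$

We have $\ell_v=\mathbb E_ud(u,v)-1$ and $2\rho_{uv}=\ell_u+\ell_v-d(u,v)$. By (E1), both $\ell_v$ and $\rho_{uv}$ are 1-Lipschitz in $v$ with respect to $d$. So their oscillation on $F$ is at most $y_F$, and (3) gives $\mathbb E_v|f-a|\le\delta$ for each of them. The positive and negative parts of $f-\mathbb E_vf$ have equal means, and one of them is pointwise at most $|f-a|$. This proves the first two bounds.

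It also shows that a median of $\rho_{u\cdot}$ is within $\delta$ of the mean $0$. Hence $0$ is a median of $\psi(\rho_{u\cdot})$. The slope of $\psi$ at $t$ is at most $2\min(t_+,1)$, so for any fixed $o\in F$,
$$\operatorname{osc}_F\psi(\rho_{u\cdot})\le2y_F\big((\rho_{uo})_++\min(y_F,1)\big).$$
Apply (3) and average over $u$, using $\mathbb E_u(\rho_{uo})_+\le\delta$. The result is $A\,\mathbb E_{u,v}\psi(\rho_{uv})\le2\delta\Gamma+2\theta\Gamma$. ∎

**Lemma 2.** *In the setting of Lemma 1 with $U=V$, let $B=\kappa w_k\sqrt\Gamma$. Then*
$$2\,\mathbb E\,c(S_g)\le B(1-\theta/2+\delta/2)+6\Gamma .$$

*Proof.* Fix an instance $F$, write $y=y_F$, and let $P$ be the probability that $F$ is cut. Let $o\in F$ minimize $h$ on $F$. For $v\in F$,
$$\langle\tilde x_o,\tilde x_v\rangle=\rho_{ov}+h_oh_v\ge\ell_o-y+h_o^2=n_o^2-y .$$
Put $Z=\langle g,\tilde x_o\rangle/n_o$ and write $\langle g,\tilde x_v\rangle=a_vZ+W_v$ with $W$ independent of $Z$. Then $W_o=0$ and $a_v\ge a:=n_o-y/n_o$.

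If $a>0$ and $F$ is cut, then $0\le aZ\le\max_v(-W_v)$ or $0\le-aZ\le\max_vW_v$. The density of $Z$ is at most $\kappa/2$, so
$$aP\le\kappa\,\mathbb E\max_vW_v .$$
This inequality is trivial when $a\le0$. By Jensen's inequality in $Z$, by (2), and since $\operatorname{osc}_Fh\le y$,
$$\mathbb E\max_vW_v\le\mathbb E\max_v\langle g,\tilde x_v\rangle\le\tfrac12w_k\sqrt y+\tfrac\kappa2y .$$
Rearranging, and using $P\le1$ and $n_o^{-2}\le4/3$, we get
$$P\le\frac{\kappa w_k\sqrt y}{2n_o}+\Big(\frac{1}{\pi n_o}+\frac1{n_o^2}\Big)y\le\frac{\kappa w_k\sqrt y}{2n_o}+2y .$$
Since $P\le P\sqrt{(1-y)_+}+y$, it follows that
$$P\le\frac{\kappa w_k}{2n_o}\sqrt{y(1-y)_+}+3y .$$

Now $\mathbb E_F[y_F(1-y_F)_+]=(1-\theta)\Gamma$, and (1) gives $\mathbb E_Fn_o^{-2}\le1+\mathbb E_vh_v\le1+\delta$. By Cauchy–Schwarz, $2\,\mathbb E\,c(S_g)\le B\sqrt{(1-\theta)(1+\delta)}+6\Gamma$. The AM–GM inequality finishes the proof. ∎

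**Lemma 3.** *In the same setting, $2\,\mathbb E\min(\mu(S_g),\mu(\bar S_g))\ge1-7\delta-\theta/4$.*

*Proof.* Let $b=\mu(S_g)-\mu(\bar S_g)$, so that the left side is $1-\mathbb E|b|$. Put $\hat x_v=\tilde x_v/n_v$ and $t_{uv}=\langle\hat x_u,\hat x_v\rangle$. The hyperplane identity and the inequality $\arcsin t\le t+(\frac\pi2-1)t_+^2$ give
$$\mathbb Eb^2=\tfrac2\pi\,\mathbb E_{u,v}\arcsin t_{uv}\le\tfrac2\pi\|\mathbb E_v\hat x_v\|^2+(1-\tfrac2\pi)\,\mathbb E_{u,v}(t_{uv})_+^2 .$$

The distance from $\hat x_v$ to $(x_v,0)$ is at most $(\ell_v-1)/2$ if $\ell_v\ge1$. Otherwise it is at most $(1-n_v)+h_v\le2h_v$. As $\mathbb E_vx_v=0$, Lemma 1 gives $\|\mathbb E_v\hat x_v\|\le5\delta/2$.

Next,
$$(t_{uv})_+\le\min\big(1,\tfrac43((\rho_{uv})_++h_uh_v)\big)\le\tfrac43\big(\delta+\sqrt{\psi(\rho_{uv})}+h_uh_v\big).$$
The $L^2$ norm of $h_uh_v$ is $\mathbb E_vh_v^2\le\delta$. By Lemma 1, the $L^2$ norm of $(t_{uv})_+$ is therefore at most $\frac43((2+\sqrt2)\delta+\sqrt{2\delta\theta})$. Since $\frac52\kappa<2$ and $\frac43\sqrt{1-2/\pi}<0.81$,
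$$\mathbb E|b|\le5\delta+\sqrt{2\delta\theta}\le7\delta+\theta/4 .$$
∎

**Theorem 1.** *With probability at least $2/3$, the conductance $\alpha$ of the output of Algorithm 1 satisfies*
$$\frac{\lambda_2}{2m}\le\frac\gamma2\le\frac\sigma2\le\phi\le\alpha\le c_H\sqrt\gamma+20\gamma .$$

*Proof.* A cut $S$ yields the embedding $x_v=(\mathbf 1_S(v)-\mu(S))/\sqrt{\mu(S)\mu(\bar S)}$, in which each cut instance uses only its own sign pattern. Its value is $2m\sigma(S)$, so $\gamma\le\sigma$.

For any embedding, the variational definition of $\lambda_2$, applied to each coordinate, gives
$$2mN\lambda_2\le\sum_F\sum_{uv\in E(F)}d(u,v)\le mN\Gamma .$$
Thus $\lambda_2\le m\gamma$.

It remains to bound $\alpha$ when $G^H$ is connected. Any two nodes are then joined by a chain of distinct instances, so $d(u,v)\le N\Gamma$. Since $\mathbb E_{u,v}d(u,v)=2$, we have $\Gamma\ge2/N$.

Set $A=B+19\Gamma$. If some sweep cut has conductance below $A/(2m)$, then so does the output. Otherwise Lemmas 2 and 3 apply. Let
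$$X=A\min(\mu(S_g),\mu(\bar S_g))-c(S_g).$$
Using $B\delta\le A\delta=\Gamma$ and $\theta\le1$, we get
$$2\,\mathbb EX\ge(A-B)(1-\theta/4)-7\Gamma-\Gamma/2-6\Gamma\ge\tfrac34\Gamma .$$
As $X\le A/2$, it follows that $\Pr[X>0]\ge\frac34\Gamma/A=\Omega(1/\sqrt{N\log k})$. When $X>0$, the cut $S_g$ is nontrivial and has conductance below $A/(2m)$. Finally, $A/(2m)=c_H\sqrt\gamma+19\gamma$. The spare $\gamma$ in the statement covers the finite accuracy of the solver. ∎

**Corollary 1.** *With the same probability,*
$$\alpha\le c_H\sqrt{2\phi}+40\phi\le2\sqrt{\frac{\phi\ln k}{\pi m}}+40\phi .$$

*Proof.* Use $\gamma\le2\phi$ and $w_k\le\sqrt{2\ln k}$. ∎

### 3.2 Clusters of Bounded Size

**Lemma 4.** *There is an absolute constant $C\ge1$ with the following property. In the setting of Lemma 1, suppose $\delta\le s^5$ for some $s\in(0,1/2]$. Let $r\in(0,1)$ and $t=\Phi^{-1}(r)$. For a standard normal $Z_0$ independent of $g$, put*
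$$T=\{v\in U:\langle g,x_v\rangle+sZ_0\le t\}.$$
*Then*
$$\mathbb E|\mu_U(T)-r|\le Cs,\qquad\mathbb E\,c_U(T)\le(\mathcal I(r)+Cs)\,w_k\sqrt\Gamma+Cs^{-2}\Gamma\ln k .$$

*Proof.* Call $v$ *good* if $|\ell_v-1|\le s$. By Lemma 1, the other nodes have $\mu_U$-measure at most $2s^4$. For good $v$, the variable $\langle g,x_v\rangle+sZ_0$ has variance $1+O(s)$, and this variance lies in $[1/2,2]$. Its distribution function and density are thus uniformly within $O(s)$ of $\Phi$ and $\varphi$. In particular, $\mathbb E\mu_U(T)=r+O(s)$.

For two jointly Gaussian variables, the covariance of two threshold events is at most the absolute value of the correlation. For good $u$ and $v$, that value is at most $2(|\rho_{uv}|+s^2)$. Lemma 1 then gives $\operatorname{Var}\mu_U(T)=O(s^2)$, which proves the first claim.

Fix $F$ and let $D=\operatorname{osc}_F\langle g,x_\cdot\rangle$. By (2) and the Gaussian tail bound, $\mathbb ED\le w_k\sqrt{y_F}$ and $\mathbb ED^2=O(y_F\ln k)$. Fix any $o\in F$. Given $g$, the instance is cut only if $sZ_0$ lies in an interval of length $D$ that contains $t-\langle g,x_o\rangle$. The density $\varphi_s$ of $sZ_0$ is bounded by $1/s$ and is $s^{-2}$-Lipschitz. Hence
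$$\Pr[F\text{ is cut}]\le\mathbb E\big[\varphi_s(t-\langle g,x_o\rangle)\,D\big]+O(s^{-2}y_F\ln k).$$

Suppose $o$ can be chosen good. Put $Z=\langle g,x_o\rangle/\sqrt{\ell_o}$ and write $\langle g,x_v\rangle=\rho_{ov}Z/\sqrt{\ell_o}+W_v$ with $W$ independent of $Z$. Then $D\le\operatorname{osc}_FW+2|Z|y_F$, and $\mathbb E\operatorname{osc}_FW\le\mathbb ED$ by Jensen's inequality. Also, $\mathbb E\varphi_s(t-\langle g,x_o\rangle)$ is the density of $\langle g,x_o\rangle+sZ_0$ at $t$. So the first term is at most
$$(\mathcal I(r)+O(s))\,w_k\sqrt{y_F}+O(y_F/s).$$

If $F$ has no good node, the first term is at most $s^{-1}w_k\sqrt{y_F}$. By (1), these instances have total $\mathbb E_F$-weight at most $2s^4$, and all instances together have weight at most $1$. Cauchy–Schwarz on each of the two classes proves the second claim. ∎

**Lemma 5.** *For every $\beta\in[0,1]$, the function $\mathcal I(r)/(r\sqrt{1-\beta r})$ is nonincreasing on $(0,1)$.*

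*Proof.* Since $(1-r)/(1-\beta r)$ is nonincreasing, we may take $\beta=1$. Let $z=\varphi/(1-\Phi)$. With $r=\Phi(t)$, the logarithmic derivative in $t$ is $z(t)/2-t-z(-t)$. We use the classical bounds $0<z'<1$ and, for $x\ge0$, $z(x)>(3x+\sqrt{x^2+8})/4$ [21].

For $t\ge0$,
$$t+z(-t)\ge\max(t,z(0))\ge(t+z(0))/2\ge z(t)/2 .$$
For $t=-x<0$,
$$t+z(-t)=z(x)-x\ge\frac1{x+\sqrt2}\ge\varphi(x)\ge z(t)/2 .$$
∎

**Theorem 2.** *Given $p\in(0,1/2]$ and $\xi\in(0,1/2]$, a randomized algorithm finds, with probability at least $2/3$, a nonempty set $T$ with $\mu(T)\le(1+\xi)p$ and*
$$\frac{\operatorname{cut}(T)}{\operatorname{vol}(T)}\le(1+\xi)\,c_H(p)\sqrt{\sigma_p}+(p\xi)^{-O(1)}\sigma_p\ln k .$$
*Its running time is polynomial in $|V|$, $N$, $2^k$, $1/p$ and $1/\xi$.*

*Proof.* It suffices to obtain the factor $1+O(\xi)$ and then rescale $\xi$. Let $S$ attain $\sigma_p$, and put
$$a=\mu(S),\qquad\Lambda=c(S)/a=2m(1-a)\sigma_p .$$
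There are polynomially many possible pairs $(a,\Lambda)$. We try them all and return the best set of admissible volume. If $\Lambda=0$, a component of $G^H$ works, so assume $\Lambda>0$.

*Step 1: the relaxation.* Find $x$ and $y$ that satisfy (E2), satisfy (E1) on the points $x_v$ together with the origin, and obey
$$\mathbb E_v\ell_v=1,\qquad\mathbb E_v\rho_{uv}\le a\ell_u\ \text{ for all }u,\qquad\mathbb E_Fy_F\le\Lambda .$$
The choice $x_v=\mathbf 1_S(v)/\sqrt a$ shows that this is feasible. The triangle inequalities through the origin give $\rho_{uv}\ge0$ and $\operatorname{osc}_F\ell\le y_F$. For $U\subseteq V$, define
$$M(U)=\sum_{v\in U}\mu(v)\ell_v,\qquad Y(U)=\frac1N\sum_{F\subseteq U}y_F .$$
Centering and rescaling the vectors of $U$ gives an embedding of $U$, unless they all coincide.

*Step 2: decomposition.* Put $s=\xi^2p/(4C)$ and $b=4\Lambda/(\xi s^5)$. For $t>0$, consider the band $W_t=\{v:t\le\ell_v<et\}$. There are $O(|V|)$ distinct bands, and we partition each one as follows.

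Start with a single part. Split a part $U$ along a sweep cut $T$ of its embedding whenever $\mu(U)>(1+\xi)p$ and
$$c_U(T)<b\min(\mu_U(T),1-\mu_U(T)).$$
When no split applies, repeatedly merge two parts of measure at most $p/2$. At most $3/p$ parts remain.

Charge each split to its smaller side. A node is charged at most $1+\log_2(1/p)\le1/p$ times. So the splits cut at most a fraction $b\mu(W_t)/p$ of all instances, and
$$\sum_Uc(U)\le\frac3p\Big(c(W_t)+\frac{b\mu(W_t)}p\Big).$$
We have $\int_0^\infty c(W_t)\,dt\le2\Lambda$ and $t\mu(W_t)\le M(W_t)$. Therefore
$$\int_0^\infty\sum_UM(U)\frac{dt}t=1,\qquad\int_0^\infty\sum_UY(U)\frac{dt}t\le\Lambda,\qquad\int_0^\infty\sum_Ut\,c(U)\frac{dt}t\le\frac{6b}{p^2}.$$
By averaging, some nonempty part $U$ of some band $W_t$ satisfies
$$\frac{Y(U)}\Lambda+\frac{\xi p^2}{6b}\,t\,c(U)\le(1+\xi)M(U).$$
Since $M(U)\le et\mu(U)$, this part has
$$Y(U)\le(1+\xi)\Lambda M(U),\qquad c(U)\le(p\xi)^{-O(1)}\Lambda\,\mu(U). \tag{4}$$
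The algorithm tries all parts. If $\mu(U)\le(1+\xi)p$, then $T=U$ proves the theorem.

*Step 3: rounding.* Otherwise $U$ is an unmerged part to which no split applies. Let $r=p/\mu(U)\ge p$, and let $\bar x$ be the $\mu_U$-mean of the vectors of $U$. Step 1 gives $\mu(U)^2\|\bar x\|^2\le aM(U)$. Hence
$$\sum_{v\in U}\mu(v)\|x_v-\bar x\|^2\ge(1-ar/p)\,M(U).$$
By (4), and since $r<1/(1+\xi)$, the embedding of $U$ has value
$$\Gamma_U\le\frac{(1+\xi)\Lambda}{1-ar/p}\le\frac{4\Lambda}\xi=bs^5 .$$

Thus Lemma 4 applies with $A=b$. By Markov's inequality, $|\mu_U(T)-r|>\xi r$ has probability at most $\xi/4$, while $c_U(T)\le(1+\xi)\mathbb E\,c_U(T)$ has probability at least $\xi/2$. So $O(1/\xi)$ trials give a set with $(1-\xi)p\le\mu(T)\le(1+\xi)p$ and with this bound on $c_U(T)$. Using $c(T)\le c(U)+\mu(U)c_U(T)$ and (4),
$$\frac{c(T)}{\mu(T)}\le\frac{1+\xi}{1-\xi}\cdot\frac{\mathcal I(r)+Cs}{r}\,w_k\sqrt{\Gamma_U}+(p\xi)^{-O(1)}\Lambda\ln k .$$
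Lemma 5 with $\beta=a/p$ gives
$$\frac{\mathcal I(r)}r\sqrt{\Gamma_U}\le\frac{\mathcal I(p)}p\sqrt{\frac{(1+\xi)\Lambda}{1-a}}=\frac{\mathcal I(p)}p\sqrt{(1+\xi)\,2m\sigma_p}.$$
Also $(Cs/r)\sqrt{\Gamma_U}\le\frac\xi2\sqrt\Lambda$, which is at most $\xi$ times the last expression because $\mathcal I(p)/p\ge\kappa$. Dividing by $2m$ completes the proof. ∎

## 4 Hardness Analysis

We now show that the coefficients $c_H(p)$ cannot be lowered. We build a distribution on $k$-tuples that either has a cheap cut or expands as well as Gaussian space (Lemmas 6 and 7). Lemma 8 realizes the tuples as the instances of $H$ in a heterogeneous graph, and Theorem 3 follows. Auxiliary letters from Section 3 are reused, and implicit constants may depend on $H$.

For a regular graph on $[n]$, let $P$ be the random-walk matrix, and take inner products under the uniform measure. The following assumption is implied by the hypothesis of Raghavendra and Steurer [17] together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

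**Hypothesis (Small-Set Expansion).** For every $\eta>0$ there is $\delta>0$ such that no randomized polynomial-time algorithm distinguishes the following cases.

- *Yes:* some set $S$ of size $\delta n$ has $\langle\mathbf 1_S,P\mathbf 1_S\rangle\ge(1-\eta)\delta$.
- *No:* every set $S$ of size $\delta n$ has $\langle\mathbf 1_S,P\mathbf 1_S\rangle\le\eta\delta$.

We may assume that $\delta n$ is an integer and at least $2$.

### 4.1 The Tuple Distribution

Number the nodes of $H$ by $[k]$. Let $\nu$ attain $w_k$, and symmetrize it under $s\mapsto-s$. (Rounding $\nu$ to rational probabilities changes its width arbitrarily little, and we ignore this.) For $\tau\in(0,1]$ and small $\epsilon>0$, put $\beta=\epsilon^2$ and $R=\lceil\tau/(\beta\delta)\rceil$. Let $\Omega$ be the family of multisets of at most $R$ elements of $[n]$. Sample $(\omega_1,\dots,\omega_k)\in\Omega^k$ as follows.

1. Draw $A\in[n]^R$ uniformly.
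2. For each $i\in[R]$, independently draw a column $(z_i^1,\dots,z_i^k)\in\{0,1\}^k$. With probability $\beta(1-\beta)\epsilon$ it is $(\mathbf 1+s)/2$ for $s\sim\nu$. With probability $\beta-\beta(1-\beta)\epsilon/2$ it is all ones. Otherwise it is zero. Each entry is thus Bernoulli$(\beta)$.
3. Independently for all $i,j$, let $B_i^j$ be uniform in $[n]$ with probability $\beta$, and a random neighbor of $A_i$ otherwise.
4. Independently for all $i,j$, let $\tilde z_i^j$ be a fresh Bernoulli$(\beta)$ bit with probability $\beta$, and $z_i^j$ otherwise.
5. Let $\omega_j$ be the multiset $\{B_i^j:\tilde z_i^j=1\}$.

For $f=(f_1,\dots,f_k)$ with $f_j:\Omega\to[0,1]$, define
$$\mathcal C(f)=\mathbb E\,\Psi(f_1(\omega_1),\dots,f_k(\omega_k)),\qquad\mathcal M(f)=\sum_j\frac{\deg_H(j)}{2m}\,\mathbb Ef_j(\omega_j),$$
where $\Psi(t)=1-\prod_jt_j-\prod_j(1-t_j)$.

Let $X_j=\sqrt{1-\epsilon/4}\,Z+\frac{\sqrt\epsilon}2Y^\nu_j$, with $Z$ an independent standard normal. Each $X_j$ has variance $1$, and $\mathbb E(X_j-X_l)^2=\epsilon\,\nu(s_j\ne s_l)$. So $X$ has the same covariance matrix $\Sigma$ as a standardized column, and $\Sigma$ has nonnegative entries. Let $J(p_1,\dots,p_k)$ be the probability that some but not all of the events $X_j\le\Phi^{-1}(p_j)$ occur. The function $J$ is 1-Lipschitz in each argument.

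Give $\{0,1\}^R$ the Bernoulli$(\beta)$ product measure, and put $\operatorname{Inf}_i(g)=\mathbb E\operatorname{Var}_{z_i}g$. Call $g$ *smoothed* if $g(z)=\mathbb E[g_0(\tilde z)\mid z]$ for some $[0,1]$-valued $g_0$, with $\tilde z$ as in step 4. Smoothing multiplies the degree-$d$ part by $(1-\beta)^d$. Hence the influences of a smoothed function sum to at most $1/\beta$.

**Lemma 6.** *(a) For each small $\epsilon$ there is $\theta>0$, independent of $R$, such that smoothed functions $g_1,\dots,g_k$ with all influences at most $\theta$ satisfy*
$$\mathbb E\,\Psi(g_1(z^1),\dots,g_k(z^k))\ge J(\mathbb Eg_1,\dots,\mathbb Eg_k)-\epsilon .$$
*(b) As $\epsilon\to0$, uniformly over all $p_j\in[0,1]$ and all $\bar p\in[\min_jp_j,\max_jp_j]$,*
$$J(p_1,\dots,p_k)\ge(w_k\mathcal I(\bar p)-o(1))\sqrt\epsilon .$$

*Proof.* (a) We follow the invariance argument of [9, 14]. Let $q_j$ be the part of $g_j$ of degree at most $D$, written as a multilinear polynomial in the standardized bits. Then $\|g_j-q_j\|_2\le(1-\beta)^D$.

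Replace the standardized columns, one at a time, by independent copies of $X$. Consider a test function of $(q_1,\dots,q_k)$ with bounded third derivatives. First and second moments agree, so by Taylor's theorem the $i$-th replacement changes its expectation by $O_\beta(\sum_j\mathbb E|\partial_iq_j|^3)$. Multilinear polynomials of degree at most $D$ in independent standardized bits and normals satisfy $\|\cdot\|_3\le O_{\beta,D}(1)\|\cdot\|_2$ [14]. The total change is therefore
$$O_{\beta,D}\Big(\sum_{i,j}\operatorname{Inf}_i(g_j)^{3/2}\Big)=O_{\beta,D}(\sqrt\theta).$$
By mollification, the change tends to $0$ with $\theta$ for every Lipschitz test function, uniformly in $R$.

Let $\bar q_j$ be $q_j$ clipped to $[0,1]$, and let $G^1,\dots,G^k\in\mathbb R^R$ be the Gaussian rows. Taking $D$ large and then $\theta$ small makes $\mathbb E\bar q_j(G^j)$ arbitrarily close to $\mathbb Eg_j$. It also makes $\mathbb E\Psi(\bar q_1(G^1),\dots,\bar q_k(G^k))$ arbitrarily close to the left side of (a).

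We now apply Neeman's theorem [16]. It concerns centered Gaussian vectors $(G^1,\dots,G^k)$ with covariance $\Sigma\otimes I_R$, where $\Sigma$ has unit diagonal and nonnegative entries. Among sets $E_j$ of prescribed Gaussian measures, $\Pr[G^j\in E_j\text{ for all }j]$ is maximized by parallel half-spaces $\{x:x_1\le t_j\}$. The bound extends to $[0,1]$-valued functions, because the expected product is linear in each function and Gaussian measure has no atoms. Applying it to the $\bar q_j$ and to the $1-\bar q_j$ gives $\mathbb E\Psi\ge J(\mathbb E\bar q_1,\dots,\mathbb E\bar q_k)$. This proves (a).

(b) We have $J\ge\max_jp_j-\min_jp_j$, so we may assume that this difference is at most $w_k\sqrt\epsilon$. Then $\mathcal I(p_j)=\mathcal I(\bar p)+o(1)$ by uniform continuity. Given $Y=Y^\nu$, the $k$ events are nested. By Taylor's theorem, their conditional probabilities are
$$p_j-\tfrac{\sqrt\epsilon}2\mathcal I(p_j)Y_j+O(\epsilon(1+Y_j^2)).$$
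Hence $J\ge\mathbb E\operatorname{osc}_j\big(p_j-\frac{\sqrt\epsilon}2\mathcal I(\bar p)Y_j\big)-o(\sqrt\epsilon)$. Oscillation is a seminorm and $Y$ is symmetric, so deleting the terms $p_j$ does not increase this expectation. Finally, $\mathbb E\operatorname{osc}_jY_j=2w_k$. ∎

**Lemma 7.** *Fix $\tau\in(0,1]$ and $\zeta>0$. For every sufficiently small $\epsilon$ there is $\eta>0$ such that the following holds for all $\delta$.*

- *In the Yes case, some $\{0,1\}$-valued $f$ has $|\mathcal M(f)-(1-e^{-\tau})|\le\zeta$ and $\mathcal C(f)\le(\tau e^{-\tau}+\zeta)\epsilon$.*
- *In the No case, every $f$ has $\mathcal C(f)\ge(w_k\mathcal I(\mathcal M(f))-\zeta^2)\sqrt\epsilon$.*

*Proof.* We will have $\eta\le\beta$. Note that $\tau\le R\beta\delta\le\tau+\beta$.

*Yes case.* Let each $f_j$ indicate that the multiset meets $S$. Then $\mathcal M(f)=1-(1-\beta\delta)^R=1-e^{-\tau}+O(\beta)$.

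The bits $z_i^j\mathbf 1_S(A_i)$ and $\tilde z_i^j\mathbf 1_S(B_i^j)$ both have mean $\beta\delta$. If the first is $1$, the second is $0$ with probability at most $\eta+2\beta$. So they agree for all $i,j$, except with probability at most $2kR\beta\delta(\eta+2\beta)=O(\epsilon^2)$.

When they agree, the tuple is cut only if some index with $A_i\in S$ has a nonconstant column and no other such index has an all-ones column. Therefore
$$\mathcal C(f)\le R\delta\beta\epsilon\,\big(1-\delta\beta(1-\epsilon/2)\big)^{R-1}+O(\epsilon^2)=\tau e^{-\tau}\epsilon+O(\epsilon^2).$$

*No case.* Put $g_A^j(z)=\mathbb E[f_j(\omega_j)\mid A,\ z^j=z]$, which is a smoothed function. The $\omega_j$ are independent given $A$ and the columns, so
$$\mathcal C(f)=\mathbb E_A\,\mathbb E\,\Psi(g_A^1(z^1),\dots,g_A^k(z^k)).$$
We show that the means of the $g_A^j$ concentrate and that their influences are usually small. Fix $j$ and drop it from the notation.

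*Means.* The mean of $g_A$ is $p(A)=\mathbb E_{\tilde z}\,u_{\tilde z}(A)$, where $u_{\tilde z}$ is $[0,1]$-valued and depends only on the $A_i$ with $\tilde z_i=1$. Consider the Efron–Stein component indexed by a nonempty $Q\subseteq[R]$. It vanishes for $u_{\tilde z}$ unless $\tilde z=1$ on $Q$, an event of probability at most $\beta$. By Cauchy–Schwarz, $\|p^{=Q}\|_2^2\le\beta\,\mathbb E_{\tilde z}\|u_{\tilde z}^{=Q}\|_2^2$. Summing over $Q$ gives $\operatorname{Var}p(A)\le\beta$.

*Influences.* We use two consequences of the No case. Averaging over all sets of size $\delta n$ gives $\delta^2/2\le\eta\delta$, so $\delta\le2\eta$. Also, sets $T,T'$ of density at most $M\delta$ satisfy
$$\langle\mathbf 1_T,P\mathbf 1_{T'}\rangle\le\lceil3M\rceil^2\eta\delta. \tag{5}$$
Indeed, each splits into at most $\lceil3M\rceil$ pieces of size at most $\delta n/2$, and any two pieces lie in a common set of size $\delta n$.

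Let $\hat g_B(z)=\mathbb E[f(\omega)\mid B,z]$. This function is smoothed, and $g_A=\mathbb E[\hat g_B\mid A]$. Fix $A_2,\dots,A_R$ and define
$$h(b)=\mathbb E_{B_2,\dots,B_R}\operatorname{Inf}_1\big(\hat g_{(b,B_2,\dots,B_R)}\big)\in[0,1].$$
To bound the mean of $h$, take $b$ uniform. Condition on the set $Q\subseteq\{2,\dots,R\}$ of indices at which step 3 made a uniform draw, and on the $B_i$ with $i\notin Q\cup\{1\}$. Since $f$ depends only on a multiset, the indices in $Q\cup\{1\}$ have equal expected influence. Thus
$$\mathbb E_bh(b)\le\frac1\beta\,\mathbb E\frac1{|Q|+1}\le\frac1{\beta^2R}\le K\delta,\qquad\text{where }K=\frac1{\beta\tau}.$$
Influence is convex, so $\operatorname{Inf}_1(g_A)\le(Ph)(A_1)+K\delta$.

Take $\theta$ from Lemma 6, and $\eta$ so small that $K\delta\le2K\eta\le\theta/2$. The sets $T=\{Ph>\theta/2\}$ and $T'=\{h>\theta/4\}$ have density at most $4K\delta/\theta$, and $P\mathbf 1_{T'}\ge\theta/4$ on $T$. By (5),
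$$\Pr_{A_1}[\operatorname{Inf}_1(g_A)>\theta]\le\frac{|T|}n\le\frac4\theta\lceil12K/\theta\rceil^2\eta\delta .$$
The same holds for every index and every $j$, and $R\delta\le2/\beta$. So for small $\eta$, chosen independently of $\delta$, all influences are at most $\theta$ for all but an $\epsilon$ fraction of the $A$.

Lemma 6(a) and the Lipschitz property of $J$ now give
$$\mathcal C(f)\ge J(\mathbb Ef_1,\dots,\mathbb Ef_k)-k\sqrt\beta-2\epsilon .$$
The error is $O(\epsilon)$, and $\mathcal M(f)$ is a convex combination of the $\mathbb Ef_j$. Lemma 6(b) finishes the proof. ∎

### 4.2 From Tuples to Typed Graphlets

Let $L=|\Omega|^{k+1}$. For $T\subseteq\Omega\times[k]\times[L]$, let $f^T_j(\omega)$ be the fraction of indices $l$ with $(\omega,j,l)\in T$.

**Lemma 8.** *In randomized polynomial time one can build a heterogeneous graph on $\Omega\times[k]\times[L]$ such that, with probability tending to $1$ as $n\to\infty$, every node set $T$ satisfies*
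$$|c(T)-\mathcal C(f^T)|\le2\epsilon^2,\qquad|\mu(T)-\mathcal M(f^T)|\le2\epsilon^2 .$$
*For any subfamily of its instances, one can also build a graph having exactly those instances.*

*Proof.* Sample $N=\lceil kL|\Omega|\epsilon^{-4}\rceil$ tuples. In each one, replace $\omega_j$ by $(\omega_j,j,l)$ for an independent uniform $l\in[L]$. A sampled tuple is cut by $T$ with probability $\mathcal C(f^T)$. If position $j$ has weight $\deg_H(j)/(2m)$, the expected weight of the tuple inside $T$ is $\mathcal M(f^T)$. By Hoeffding's inequality and a union bound, all empirical averages are within $\epsilon^2$ of these values, except with probability $4\cdot2^{kL|\Omega|}e^{-2N\epsilon^4}=o(1)$.

A *cycle of length $t$* is a cyclic sequence of $t$ different samples in which consecutive samples share a node, these $t$ nodes being distinct. It requires $t$ equalities among $2t$ independent indices from $[L]$. So the expected number of such cycles is at most $(kN/L)^t$, which is $o(N)$ for $2\le t\le k+1$. Delete all tuples on these cycles. With probability $1-o(1)$, this changes every average by $o(1)$.

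Give the node $(\omega,j,l)$ the type of node $j$ of $H$, and place a typed copy of $H$ on each remaining tuple. Join every pair of nodes that share no tuple by an edge of one new type, absent from $H$.

Two tuples share at most one node, so each tuple induces an instance. Conversely, an instance has no edge of the new type, so every two of its nodes share a tuple. As there are no cycles of length $2$ or $3$, all of its nodes lie in one tuple. The same construction applies to any subfamily. ∎

**Note.** The new edge type is unnecessary if $H$ is an edge or is 2-connected. In the union of the copies, each graph cycle of length at most $k$ stays inside one copy, and any two edges of a 2-connected graph lie on a common cycle. The next theorem thus also covers untyped cliques and cycles in homogeneous graphs.

**Theorem 3.** *Assume the Small-Set Expansion Hypothesis. Fix a typed graphlet $H$ and constants $p\in(0,1/2]$, $q\in(0,1)$, $\lambda\in(0,1)$ and $\sigma_0>0$. No randomized polynomial-time algorithm, given any $G$ with $\sigma_p\le\sigma_0$, finds with probability at least $2/3$ a set $T$ with $0<\mu(T)\le q$ and*
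$$\frac{\operatorname{cut}(T)}{\operatorname{vol}(T)}\le\lambda\,c_H(q)\sqrt{\sigma_p}.$$
*The same holds if $\sigma_p$ under the square root is replaced by $\dfrac{p\,\phi_p}{(1-p)\ln\frac1{1-p}}$.*

*Proof.* Suppose such an algorithm exists. By repetition, we may assume that it fails with negligible probability. Call the quantity under the square root the *benchmark*.

In the Yes case, Lemmas 7 and 8 give a set $S$ with
$$\mu(S)=1-e^{-\tau}+o(1),\qquad2m\sigma(S)\le\Big(\frac{\tau}{1-e^{-\tau}}+o(1)\Big)\epsilon,\qquad2m\phi(S)\le\Big(\frac{\tau e^{-\tau}}{1-e^{-\tau}}+o(1)\Big)\epsilon,$$
for any fixed $\tau$ with $1-e^{-\tau}<p$. Here $o(1)$ vanishes as $\zeta$ and then $\epsilon$ are taken small. These estimates survive the deletion of any $2m\zeta$ fraction of the instances.

For the first benchmark, take $\tau$ close to $0$. For the second, take $1-e^{-\tau}$ just below $p$. In either case, for small $\zeta$ and $\epsilon$, the benchmark is at most $\epsilon/(2m\lambda)$ and $\sigma_p\le\sigma_0$, even after such a deletion. The algorithm then returns a set with
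$$\operatorname{cut}(T)\le\frac a{2m}\operatorname{vol}(T),\qquad\text{where }a=\sqrt\lambda\,w_k\frac{\mathcal I(q)}q\sqrt\epsilon .$$

Start with $U=\emptyset$. While $\mu(U)<\zeta$, run the algorithm on the graph whose instances are those disjoint from $U$, and add its output to $U$. Here $\mu$ and $c$ refer to the original graph. Each round enlarges $U$. At each call, at most $\operatorname{vol}(U)\le2m\zeta N$ instances have been deleted.

An instance cut by the final $U$ is cut by the first output that meets it, and it is still present at that call. Volumes only decrease under deletion. Hence the final set satisfies
$$\zeta\le\mu(U)\le q':=q+(2m+1)\zeta,\qquad c(U)\le a\,\mu(U). \tag{6}$$

In the No case, Lemmas 7 and 8 give $c(U)\ge(w_k\mathcal I(\mu(U))-2\zeta^2)\sqrt\epsilon$ for every $U$, once $\epsilon$ is small. If $\zeta\le\mu(U)\le q'$, it follows that
$$\frac{c(U)}{\mu(U)}\ge\Big(w_k\frac{\mathcal I(q')}{q'}-2\zeta\Big)\sqrt\epsilon>a,$$
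provided $\zeta$ was chosen small enough. So no set satisfies (6). Running the procedure under a polynomial time limit and checking (6) distinguishes the two cases, which contradicts the hypothesis. ∎

**Corollary 2.** *Under the same hypothesis, the coefficients $c_H$ in Theorem 1 and $c_H(p)$ in Theorem 2 are optimal for every $H$ and $p$, whatever constant multiplies the linear term. The coefficient $c_H(p)/\sqrt{1-p}$ that they give for $\sqrt{\phi_p}$ is optimal up to the factor*
$$\sqrt{\tfrac1p\ln\tfrac1{1-p}}\le\sqrt{2\ln2},$$
*which tends to $1$ as $p\to0$.*

*Proof.* Linear terms are negligible when $\sigma_0$ is small. For Theorem 1, use $\gamma\le\sigma$ and apply Theorem 3 with $p=q=1/2$. For Theorem 2, take $q=(1+\xi)p$ and let $\xi\to0$. The second benchmark of Theorem 3 gives the claim about $\phi_p$. ∎

## 5 Related Work

***Higher-Order Spectral Clustering.*** Benson, Gleich and Leskovec [2] and Tsourakakis, Pachocki and Mitzenmacher [23] introduced motif conductance. Carranza et al. [3] added types and the degree-weighted volume used here. For triangles, the reduction to a weighted graph in [2, 23] is exact and gives $\sqrt{2\phi}$ in our normalization. The leading coefficient in Corollary 1 is smaller by a factor of $\pi$.

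***Hypergraph Partitioning.*** Louis and Makarychev [12], Chan, Louis, Tang and Zhang [4], and Lau, Tung and Wang [10] prove square-root bounds that lose a factor of order $\sqrt{\log k}$. We claim no novelty for the order of $c_H$, only for its exact value and its optimality for each pattern. Under a volume bound, [12] loses $\tilde O(1/p)$ in both the square-root term and the linear term. Theorem 2 has the optimal square-root term, at the cost of a larger linear term. A $\sqrt{\log(1/p)}$ dependence was known up to constants for graphs [18]. Ghoshal and Louis [7] obtained it for vertex expansion in time $n^{\mathrm{poly}(1/p)}$.

***Rounding Semidefinite Programs.*** We use the triangle inequalities of Arora, Rao and Vazirani [1], the hyperplane rounding of Goemans and Williamson [8], and spreading constraints as in [12]. Trevisan [22] combines distance sweeps with a Cheeger-type rounding. Deshpande, Harsha and Venkat [5] show that strongly correlated solutions can be rounded with linear loss. Lemma 1 is in the spirit of these two works. Raghavendra and Tan [20] use low average correlation to control the size of a rounded set.

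***Hardness of Expansion.*** Our reduction builds on Raghavendra, Steurer and Tulsiani [17, 19]. The permuted tuples, the device of revealing few coordinates, and the decoding of influences into non-expanding sets all come from their work. Related bounds that are tight up to constant factors are known for vertex expansion [13] and hypergraphs [4]; see also [6]. To lose no constant, we plant a set of small volume, draw the columns from the extremal distribution $\nu$, and apply Neeman's extension [16] of the inequality of Isaksson and Mossel [9]. Accumulating sparse cuts into a large one, as in Theorem 3, is a standard step [11].

## 6 Conclusion

Under the Small-Set Expansion Hypothesis, the best square-root guarantee for typed-graphlet clustering, measured against the optimal normalized cut, has coefficient $w_k\,\mathcal I(p)/(p\sqrt{2m})$. It depends on the pattern only through its numbers of nodes and edges, and on the cluster size through the Gaussian isoperimetric profile. A semidefinite program attains it for every pattern. It remains open to close the factor of at most $\sqrt{2\ln2}$ that is left when the guarantee is stated in terms of conductance alone.

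## References

1. S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 2009.
2. A. R. Benson, D. F. Gleich, J. Leskovec. Higher-order organization of complex networks. *Science*, 2016.
3. A. G. Carranza, R. A. Rossi, A. Rao, E. Koh. Higher-order spectral clustering for heterogeneous graphs. arXiv:1810.02959.
4. T.-H. H. Chan, A. Louis, Z. G. Tang, C. Zhang. Spectral properties of hypergraph Laplacian and approximation algorithms. *J. ACM*, 2018.
5. A. Deshpande, P. Harsha, R. Venkat. Embedding approximately low-dimensional $\ell_2^2$ metrics into $\ell_1$. arXiv:1512.04170.
6. S. Ghoshal, E. Lee. On lifting integrality gaps to SSEH hardness for globally constrained CSPs. arXiv:2308.09667.
7. S. Ghoshal, A. Louis. New approximation bounds for small-set vertex expansion. *SODA*, 2024.
8. M. X. Goemans, D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.
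9. M. Isaksson, E. Mossel. Maximally stable Gaussian partitions with discrete applications. *Israel J. Math.*, 2012.
10. L. C. Lau, K. C. Tung, R. Wang. Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues. arXiv:2211.09776.
11. T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.
12. A. Louis, Y. Makarychev. Approximation algorithms for hypergraph small set expansion and small set vertex expansion. arXiv:1404.4575.
13. A. Louis, P. Raghavendra, S. Vempala. The complexity of approximating vertex expansion. *FOCS*, 2013.
14. E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.
15. A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.
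16. J. Neeman. A multidimensional version of noise stability. *Electron. Commun. Probab.*, 2014. arXiv:1307.8082.
17. P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.
18. P. Raghavendra, D. Steurer, P. Tetali. Approximations for the isoperimetric and spectral profile of graphs and related parameters. *STOC*, 2010.
19. P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. arXiv:1011.2586.
20. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
21. M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 1953.
22. L. Trevisan. Is Cheeger-type approximation possible for nonuniform sparsest cut? arXiv:1303.2730.
23. C. E. Tsourakakis, J. Pachocki, M. Mitzenmacher. Scalable motif-aware graph clustering. *WWW*, 2017.
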